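# Global minimization of discrete multi-label problems with total variation regularization by narrow band methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The narrow band algorithm of Baeza, Caselles, Gargallo and Papadakis for the discrete $\ell_1$ total variation with a non-convex data term stops after finitely many steps at a local minimum. We show that proximal and thresholding steps on narrow bands can be arranged to reach a global minimum. For a grid of $n$ pixels, labels $0,\dots,M$, nonnegative real data and fixed $\varepsilon>0$, this takes polynomially many steps and storage $O(nM^\varepsilon)$, or alternatively $O(n^{1+\varepsilon}\log(M+1))$. When the data are uniformly bounded multiples of a fixed rational unit, a second, randomized method returns a certified global minimum using $O(n+\log M)$ words and an expected $\tilde O(n^2M)$ operations. Storage refers to working memory; the data are read as needed.

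**Key words.** narrow band, total variation, multi-label problems, global minimization, storage complexity.

**AMS subject classifications.** 65K10, 68U10, 90C27, 68W20

## 1. Introduction

Our aim is to minimize a multi-label energy with total variation regularization globally and in polynomial time, without storing its convex relaxation. This strengthens the convergence theorem of Baeza, Caselles, Gargallo and Papadakis [2], whose narrow band algorithm also avoids that storage but guarantees only a local minimum.

Let $\Omega$ be a set of $n\ge2$ pixels, and let $\mathcal N$ be a set of pairs of neighbors with weights $c_{xy}>0$. Given $M\ge1$ and a data term $W\ge0$, the problem is
$$\min_{u:\Omega\to\{0,\dots,M\}}\mathcal R(u),\qquad \mathcal R(u):=\sum_{xy\in\mathcal N}c_{xy}|u_x-u_y|+\sum_{x\in\Omega}W(x,u_x).\tag{1.1}$$
No convexity of $W$ is assumed. The case studied in [2], which we call *the grid*, is the square lattice with four neighbors and unit weights.

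Ishikawa [11] solved (1.1) by a minimum cut in a graph with about $nM$ nodes, and Pock et al. [19] gave the corresponding variational relaxation. Its unknown is a function $w=(w_0,\dots,w_{M+1})$ in
$$\mathcal A:=\{w:\ w_k\in[0,1]^\Omega,\ w_0=1,\ w_{M+1}=0\},$$
where $w_k$ stands for the characteristic function of $\{u\ge k\}$. With the ordering of the layers penalized as in [2, Section 7.1], the energy is
$$\mathcal E_\lambda(w)=\sum_{k=0}^M\Big(\sum_{xy\in\mathcal N}c_{xy}|w_k(x)-w_k(y)|+\sum_{x}\big[W(x,k)|\partial_kw(x)|+\lambda(\partial_kw(x))^+\big]\Big),\tag{1.2}$$
where $\partial_kw=w_{k+1}-w_k$.

Both formulations store at least $nM$ numbers. The memory efficient flow algorithm of Ajanthan, Hartley and Salzmann [1] handles general submodular interactions with storage $O(|\mathcal N|M)$, which for (1.1) is of the same order. The recent small-space flow algorithm of [3] saves storage on dense graphs, but uses more than one word per node. Storage $O(n)$ is available on the grid when $W$ is convex in the label [4, 14]. Lempitsky and Boykov [15] enlarge a band until it certifies a global minimum, but the band may fill the whole volume.

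The method of [2] takes a proximal step in a band around the current graph, thresholds the result, and moves the band. Its practical savings were evaluated in [21]. Theorems 3.2 and 7.4 of [2] assert that after finitely many steps it reaches a minimum within its final band. They give no useful bound on the number of steps, and the final energy can be $2M$ times the optimal one (Section 8).

We prove two results, stated here for the grid. As usual for narrow band methods, $W$ can be read or computed at any time and is not counted in the storage.

**(A) Arbitrary data (Theorem 4.1).** Let $r\ge2$ be an integer and $\rho=\log_r(M+1)$. A deterministic method reaches a *global* minimum of (1.1) after at most
$$(M+1)^6\,n^{3\rho}$$
steps. Each step is a proximal step followed by a threshold, on a band of at most $r$ labels. The method stores $O(nr\lceil\rho\rceil)$ numbers. For fixed $\varepsilon>0$, suitable choices of $r$ give polynomial time with storage $O(nM^\varepsilon)$, or with storage $O(n^{1+\varepsilon}\log(M+1))$.

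**(B) Quantized data (Theorem 7.2).** Let $W$ take values in $\{0,1/q,\dots,U/q\}$, where $q,U\ge1$ are integers, and put $K=n(U+8q+1)+1$. A randomized method, whose output is always a global minimum, stores $O(K+\log M)$ words of $O(\log(KM))$ bits. It sweeps a single layer through the labels an expected $O(K)$ times, and uses an expected $\tilde O(K^2M)$ operations. Here $\tilde O$ hides logarithmic factors.

For fixed $U$ and $q$, the storage in (B) is that of a band of width one, plus $O(\log M)$ words. To our knowledge, the earlier exact polynomial methods for non-convex data on the grid all use storage at least linear in $M$.

Method (A) keeps the hypotheses on the data and the elementary step of [2]. It changes the choice of bands and of proximal centers. Splitting a cut problem by multipliers is dual decomposition [22]. We update the multipliers by the algorithm of Fujishige and Zhang [7], and we recompute subproblems instead of storing them, as in Savitch's theorem [20].

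Method (B) is algebraic, not proximal. It uses the relation between flows and ranks known from network coding and linking systems [5, 9, 13], together with Wiedemann's algorithm [23, 12]. We construct a transfer matrix for (1.1) whose size is independent of $M$ and which can be regenerated from a short seed. Its rank gives the minimal energy, and a random null vector propagates precisely on the subgraph of a minimizer.

These are complexity results, and we report no experiments. The exponents in (A) are large, and for constant $r$ its bound is only quasi-polynomial. The storage in (B) grows linearly with $U+q$. Neither result covers the Potts model.

The paper is arranged as follows. Section 2 collects properties of layered total variations. Section 3 formulates the nested band method for these functionals, and Section 4 applies it to (1.1). Section 5 introduces the transfer matrix, Section 6 its random scalings, and Section 7 the sweeping method. Section 8 contains the example mentioned above.

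## 2. Basic properties of layered total variation functionals

A *discrete total variation* is a convex nonnegative functional $J$ on a Euclidean space such that $J(w)=\int_{\mathbb R}J(\chi_{\{w>t\}})\,dt$. It vanishes on constants, and $S\mapsto J(\chi_S)$ is submodular [4]. We call $J$ *layered* if
$$J(w)=\sum_{k=0}^MJ_k(w_k,w_{k+1}),$$
where each $J_k$ is a finite discrete total variation on $\mathbb R^\Omega\times\mathbb R^\Omega$. The energy $\mathcal E_\lambda$ is layered. By the coarea formula, a minimum of $J$ among the binary functions of $\mathcal A$ is a minimum on $\mathcal A$.

We use two standard facts about a real submodular function $f$ on the subsets of a finite set $V$; see [6]. Write $\theta(S)=\sum_{s\in S}\theta(s)$.

* Fixing some of the variables, or minimizing over some of them, preserves submodularity.
* A *base* is a vector $\theta$ with $\theta(S)\le f(S)-f(\emptyset)$ for all $S$, and with equality for $S=V$. The increments of $f$ along any maximal chain of subsets form a base. The sets giving equality are called *tight*, and they are closed under union and intersection.

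The next lemma is a known thresholding property (compare [4] and [2, Proposition 2.2]).

**Lemma 2.1.** *Let $\hat f(w)=\int_0^1f(\{w>t\})\,dt$ and $\Delta>0$. If $\bar w$ minimizes $\frac1{2\Delta}\|w\|^2+\hat f(w)$ on $[0,1]^V$, then $E=\{\bar w>0\}$ minimizes $f$.*

*Proof.* Let $E^*$ minimize $f$. Submodularity gives $f(S\cap E^*)\le f(S)$ for every $S$, so $\hat f(\bar w\chi_{E^*})\le\hat f(\bar w)$. Multiplication by $\chi_{E^*}$ strictly decreases the norm unless $E\subseteq E^*$, so this inclusion holds. For small $\epsilon>0$, adding $\epsilon\chi_{E^*\setminus E}$ to $\bar w$ changes the objective by $\epsilon(f(E^*)-f(E))+O(\epsilon^2)$. Hence $f(E)\le f(E^*)$. □

Let $\operatorname{Per}(S)=\sum_{xy\in\mathcal N}c_{xy}|\chi_S(x)-\chi_S(y)|$. For subsets $S_0=\Omega,S_1,\dots,S_M,S_{M+1}=\emptyset$ of $\Omega$, not necessarily nested, define
$$\mathcal C(S_1,\dots,S_M)=\sum_{k=1}^M\operatorname{Per}(S_k)+\sum_{k=0}^M\ \sum_{x\in S_k\setminus S_{k+1}}W(x,k).\tag{2.1}$$
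If $S_k=\{u\ge k\}$, this equals $\mathcal R(u)$.

**Lemma 2.2.** *We have $\min\mathcal C=\min\mathcal R$. For $\lambda>0$, the binary minima of $\mathcal E_\lambda$ on $\mathcal A$ are the functions $w_k=\chi_{\{u\ge k\}}$ with $u$ a minimum of $\mathcal R$.*

*Proof.* Choose a minimum of $\mathcal C$ for which $\sum_k|S_k|$ is least, and let $1\le k<M$. Form one competitor by replacing $S_k$ with $S_k\cup S_{k+1}$, and another by replacing $S_{k+1}$ with $S_k\cap S_{k+1}$.

Neither replacement enlarges any set $S_j\setminus S_{j+1}$. By submodularity of $\operatorname{Per}$, the two changes of perimeter have a nonpositive sum. Both competitors are therefore minima, and our choice forces $S_{k+1}\subseteq S_k$. This proves the first assertion.

For $w_k=\chi_{S_k}$ we have $\mathcal E_\lambda(w)=\mathcal C+\sum_k\sum_{x\in S_{k+1}\setminus S_k}(W(x,k)+\lambda)$. The last sum vanishes exactly when the sets are nested, which gives the second assertion. □

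## 3. An abstract formulation of the nested narrow band method

Let $J$ be layered. A *band problem* on $[a,a']$, of *width* $a'-a$, consists in minimizing
$$\sum_{k=a}^{a'-1}J_k(\chi_{S_k},\chi_{S_{k+1}})-\theta(S_a)-\theta'(S_{a'})\tag{3.1}$$
over $S_a,\dots,S_{a'}\subseteq\Omega$. Here $\theta,\theta'\in\mathbb R^\Omega$ are given, and the membership of some pixels in the two end sets may be prescribed. These end data occupy $O(n)$ numbers. The binary minimization of $J$ on $\mathcal A$ is a band problem on $[0,M+1]$.

Put $\psi_a=\Delta\theta$, $\psi_{a'}=\Delta\theta'$, and $\psi_k=0$ for $a<k<a'$. A *band step* solves
$$\min_w\ \frac1{2\Delta}\|w-\psi\|^2+\sum_{k=a}^{a'-1}J_k(w_k,w_{k+1})\tag{3.2}$$
over the $[0,1]$-valued functions on the band with the prescribed entries, and thresholds the solution at $0$. Expanding the square and applying Lemma 2.1 to the free entries shows that one band step solves (3.1).

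To join bands together we use the push–relabel algorithm of Fujishige and Zhang [7]. We include the proof because its storage is essential here.

**Lemma 3.1.** *Let $f_1,f_2$ be real submodular functions on the subsets of $V$, with $|V|=m\ge1$. A query returns the minimum value of $f_i(S)-\theta(S)$, for a chosen $i$, a chosen vector $\theta$, and chosen prescriptions on membership in $S$. A minimizer of $f_1+f_2$ can be found with at most $3m^3+3m+2$ queries, $O(m^4)$ other operations, and $O(m)$ stored numbers.*

*Proof.* With $2(m+1)$ queries, compute bases $\theta_1,\theta_2$ of $f_1,f_2$. Write $z=\theta_1+\theta_2$. For $s\ne t$, one query gives
$$\kappa_i(s,t)=\min\{f_i(S)-f_i(\emptyset)-\theta_i(S):\ t\in S,\ s\notin S\}\ge0.$$
Transferring an amount $0\le\alpha\le\kappa_i(s,t)$ from $\theta_i(s)$ to $\theta_i(t)$ leaves $\theta_i$ a base. We write $s\to_it$ if $\kappa_i(s,t)>0$, that is, if no set tight for $\theta_i$ contains $t$ and omits $s$. These arcs are never stored.

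Each $s\in V$ has a height $\ell(s)$, initially $0$, and a pointer into a fixed list of the $2m$ pairs $(i,t)$, initially at its start. An arc $s\to_it$ is *admissible* if $\ell(s)=\ell(t)+1$. As long as some $s$ has $z(s)>0$ and $\ell(s)<m$, choose such an $s$ of greatest height and proceed as follows.

* If its pointer has passed the end of the list, increase $\ell(s)$ by one and reset the pointer.
* Otherwise let $(i,t)$ be its position. If $\ell(s)=\ell(t)+1$, transfer $\alpha=\min(z(s),\kappa_i(s,t))$. Then advance the pointer, unless a transfer with $\alpha<\kappa_i(s,t)$ was made.

We claim that the following properties persist:

(a) $z(s)<0$ implies $\ell(s)=0$;

(b) $\ell(s)\le\ell(t)+1$ for every arc $s\to_it$;

(c) if $s\to_it$ is admissible, then $(i,t)$ does not precede the pointer of $s$.

Property (a) holds because no entry of $z$ ever becomes negative and only positive entries are raised. When $s$ is raised, no admissible arc leaves it, by (c), so (b) persists. Afterwards no arc entering $s$ is admissible, so (c) persists. A pointer is advanced only past a pair that is not an admissible arc.

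It remains to consider an arc $s'\to_it'$ created by a transfer along $s\to_it$. Before the transfer there was a tight set $S$ containing $t'$ and omitting $s'$. Every such set loses its tightness, so it contains $s$ and omits $t$.

It follows that, before the transfer, $t'=s$ or $s\to_it'$. Otherwise we could intersect $S$ with a tight set containing $t'$ and omitting $s$. Similarly $s'=t$ or $s'\to_it$, since otherwise we could unite $S$ with a tight set containing $t$ and omitting $s'$. Thus
$$\ell(s')\le\ell(t)+1=\ell(s)\le\ell(t')+1,$$
which is (b). If the new arc is admissible, equality holds throughout, so $s'\to_it$ and $s\to_it'$ were admissible. By (c), the pointer of $s'$ is not beyond $(i,t)$, and $(i,t)$ is not beyond $(i,t')$. This proves (c).

There are at most $m^2$ height increases and $2m^3$ pointer advances. Every other iteration makes $z(s)=0$. By the choice of greatest height, $s$ then receives nothing until the next height increase. So there are at most $m(m^2+1)$ such iterations, and the stated bounds follow.

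At termination, every $s$ with $z(s)>0$ has height $m$. If there is no such $s$, let $S=V$. Otherwise some $j\in\{0,\dots,m-1\}$ is not a height, and we let $S=\{\ell<j\}$. In both cases $S$ contains all negative entries of $z$ and no positive one.

By (b), for each $i$, each $t\in S$ and each $s\notin S$, some tight set $S_{st}$ contains $t$ and omits $s$. Hence $S=\bigcup_{t\in S}\bigcap_{s\notin S}S_{st}$ is tight for both bases. For any $S'\subseteq V$,
$$(f_1+f_2)(S)-(f_1+f_2)(\emptyset)=z(S)\le z(S')\le(f_1+f_2)(S')-(f_1+f_2)(\emptyset).\qquad\square$$

Fix an integer $r\ge2$. The *nested method* solves a band problem on $[a,a']$ as follows.

1. If $a'-a\le r$, perform one band step and return the result.
2. Otherwise choose $a=a_0<a_1<\dots<a_r=a'$ with $a_j-a_{j-1}\le\lceil(a'-a)/r\rceil$. Let $V=\Omega\times\{a_1,\dots,a_{r-1}\}$.
3. For $S\subseteq V$, let $\phi_j(S)$ be the minimum of the terms of (3.1) belonging to $[a_{j-1},a_j]$ when the layers in $V$ are fixed by $S$. The end data at $a$ belong to $\phi_1$, and those at $a'$ to $\phi_r$. Apply Lemma 3.1 to
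$$f_1=\sum_{j\text{ odd}}\phi_j,\qquad f_2=\sum_{j\text{ even}}\phi_j,$$
answering its queries by recursive calls.
4. Prescribe the resulting minimizer on $V$, solve the $r$ smaller band problems recursively, and add their values.

**Theorem 3.2.** *Let $J$ be layered, $r\ge2$ and $\rho=\log_r(M+1)$. Applied to $[0,M+1]$, the nested method stops after at most $(M+1)^6n^{3\rho}$ band steps, each of width at most $r$. It outputs, layer by layer, a binary global minimum of $J$ on $\mathcal A$. Apart from the work space of one band step, it stores $O(nr\lceil\rho\rceil)$ numbers. The number of its other operations is at most $O(nr)$ times the bound on the steps.*

*Proof.* Each $\phi_j$ is real and submodular, by the facts in Section 2. The minimum of $f_1+f_2$ is the minimum of (3.1).

Every layer of $V$ is an end of exactly one odd and one even sub-band, and sub-bands of equal parity share no layer. A query to $f_i$ therefore separates into independent band problems on the sub-bands of that parity, with the vector and prescriptions of the query as end data. So Step 3 is well defined, and by induction the method returns the correct value.

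Queries need values only. Minimizing sets are output only by the calls reached from the initial call through Step 4 alone. These sets agree on common layers, because those layers are prescribed, and together they form a minimizer.

With $m=n(r-1)$, a call makes at most
$$r(3m^3+3m+3)\le3r(m+1)^3\le3n^3r^4$$
recursive calls. The depth of the recursion is at most $d=\lceil\rho\rceil-1\le\rho$. Since $3\le r^2$, the number of band steps is at most
$$(3n^3r^4)^d\le n^{3\rho}r^{6\rho}=n^{3\rho}(M+1)^6.$$
Only one call is open at each depth, and it stores $O(nr)$ numbers. A call that subdivides its band performs $O(n^4r^5)$ operations of its own, which gives the last assertion. □

## 4. The nested method for multi-label problems with TV regularization

We now take $J=\mathcal E_\lambda$ with any $\lambda>0$.

**Theorem 4.1.** *Assume that $|\mathcal N|=O(n)$, and let $W\ge0$ and the weights $c_{xy}>0$ be arbitrary real numbers. For $r\ge2$ and $\rho=\log_r(M+1)$, the nested method finds a global minimum of $\mathcal R$ in at most $(M+1)^6n^{3\rho}$ band steps, with total storage $O(nr\lceil\rho\rceil)$. Each step can be carried out in $O((nr)^3)$ operations. In particular, for $0<\varepsilon\le1$:*

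(i) *$r=\lceil(M+1)^\varepsilon\rceil$ gives at most $(M+1)^6n^{3/\varepsilon}$ steps and storage $O(\varepsilon^{-1}nM^\varepsilon)$;*

(ii) *$r=\lceil n^\varepsilon\rceil$ gives at most $(M+1)^{6+3/\varepsilon}$ steps and storage $O(n^{1+\varepsilon}\log(M+1))$.*

*Proof.* By Theorem 3.2 and Lemma 2.2, the output layers are the level sets of a minimum $u$ of $\mathcal R$. We accumulate $u=\sum_{k=1}^M\chi_{S_k}$ in $n$ counters as they are produced.

A band step is needed only to provide a minimizer of (3.1). For $\mathcal E_\lambda$ this is a minimum cut in a network with $O(nr)$ nodes and arcs. It can be computed in $O((nr)^3)$ operations and storage $O(nr)$ [10].

In (i) we have $\rho\le1/\varepsilon$. In (ii) we have $n^\rho\le(M+1)^{1/\varepsilon}$. □

The storage bound does not hide long numbers. If the data and $\lambda$ are integers, all multipliers and values are integers. An entry of a base is bounded by the largest change in a single $J_k$ caused by switching one node, so the multipliers do not grow with the depth of the recursion.

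## 5. Formulation of quantized TV problems in terms of a transfer matrix

In Sections 5–7 the weights are positive integers and $W$ takes values in $\{0,\dots,U\}$. Put
$$c_x=\sum_yc_{xy},\qquad h_x=c_x+1,\qquad h=\sum_xh_x,\qquad K=1+\sum_x(U+2c_x+1).\tag{5.1}$$
Since $\mathcal R(u\wedge u')+\mathcal R(u\vee u')\le\mathcal R(u)+\mathcal R(u')$, there is a smallest minimizer $u^*$. We write $F=\min\mathcal R+h$.

**Lemma 5.1.** *There are integers $0\le z_k(x)\le W(x,k)$ for $0\le k\le M$, and integers $0\le\sigma_k(x,y)\le c_{xy}$ for $1\le k\le M$ and neighbors $x,y$, such that*
$$z_k(x)=z_{k-1}(x)-\sum_y\sigma_k(x,y)+\sum_y\sigma_k(y,x),\qquad\sum_xz_0(x)=\min\mathcal R.$$

*Proof.* Consider the network with nodes $(x,k)$, in which layer $0$ is identified with the source and layer $M+1$ with the sink. It has an arc $(x,k)\to(x,k+1)$ of capacity $W(x,k)$. In each layer $1,\dots,M$ it has arcs of capacity $c_{xy}$ in both directions between neighbors. Its cuts have capacities (2.1). Apply Lemma 2.2 and the integral max-flow min-cut theorem. □

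Let $p>2K$ be prime. We name the $K$ coordinates of $\mathbb F_p^K$ as follows. A pixel $x$ owns $U+h_x$ *resting* coordinates and, for each neighbor $y$, the *ports* $(x,y,i)$ with $1\le i\le c_{xy}$. One spare coordinate $*$ belongs to no pixel. We use three kinds of matrices.

* $C$ fixes $*$ and acts on the coordinates of each pixel by the matrix $(1/(i+j))_{i,j\ge1}$ of the appropriate size. By Cauchy's determinant formula, every minor of such a block is nonzero.
* $X$ exchanges $(x,y,i)$ with $(y,x,i)$ and fixes the other coordinates.
* $D_k$ keeps the first $W(x,k)+h_x$ resting coordinates of each pixel $x$ and sets its other coordinates to zero. It keeps $*$ if $k\ge1$, and sets it to zero if $k=0$.

Let $A_1,\dots,A_T$ be the sequence
$$D_0,\quad C,X,C,D_1,\quad C,X,C,D_2,\quad\dots,\quad C,X,C,D_M,$$
padded with identity matrices so that $T=2^L$ is the least power of two with $T\ge4M+1$. Given diagonal matrices $Z_1,\dots,Z_{T-1}$, the *transfer matrix* is
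$$P=A_TZ_{T-1}A_{T-1}\cdots Z_1A_1.\tag{5.2}$$
We compute $Pv$ by applying the factors in turn, and call this a *sweep*. Let $v^k$ be the vector just after $D_k$, and let $v^k_x$ be its part belonging to $x$.

**Lemma 5.2.** *For all diagonal matrices $Z_\tau$ we have $\operatorname{rank}P\le F$. If equality holds, every $v\in\ker P$ satisfies $v^k_x=0$ whenever $k\ge u^*_x$.*

*Proof.* Consider the following linear forms in $v$:

(a) for each $x$, the $W(x,u^*_x)+h_x$ retained entries of $v_x^{k}$ at $k=u^*_x$;

(b) for neighbors $x,y$ and $u^*_x<k\le u^*_y$, the $c_{xy}$ entries in the ports $(y,x,\cdot)$ just before the $k$th application of $X$.

There are $\mathcal R(u^*)+h=F$ forms. Let $E$ be their common kernel, and let $v\in E$. We show by induction on $k$ that $v^k_x=0$ for $k\ge u^*_x$.

For $k=u^*_x$ this follows from (a). If $k>u^*_x$, then $v_x^{k-1}=0$, so $v^k_x$ depends only on the entries received from the ports $(y,x,\cdot)$ in the $k$th exchange. If $k>u^*_y$, these vanish because $v_y^{k-1}=0$. Otherwise they vanish by (b).

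The spare coordinate is also zero, so $v^M=0$. Thus $E\subseteq\ker P$ and $\operatorname{rank}P\le F$. If equality holds, then $E=\ker P$ by dimension. □

A *route of size $f$* for matrices $B_1,\dots,B_T$ is a sequence $I_0,\dots,I_T$ of sets of $f$ coordinates such that $\det B_\tau[I_\tau,I_{\tau-1}]\ne0$ for all $\tau$. Routes over subintervals are defined in the same way.

Suppose that $u^*_x\ge1$, and let $k=u^*_x-1$. Let $A^x$ be the sequence $A$ with one change: the row $*$ of $D_k$ is replaced by the row that copies the first resting coordinate of $x$. Let $P^x$ be the corresponding product (5.2).

**Lemma 5.3.** *The sequence $A$ has a route of size $F$. Each sequence $A^x$ has a route of size $F+1$.*

*Proof.* Take $z,\sigma$ from Lemma 5.1 and put $N_j(y)=z_j(y)+h_y$. On both sides of $D_j$, select the first $N_j(y)$ resting coordinates of each pixel $y$. They are kept by $D_j$, and there are $F$ of them in total.

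Just before the $j$th exchange, select at $y$ exactly $\sigma_j(y,y')$ ports toward each neighbor $y'$, and $N_{j-1}(y)-\sum_{y'}\sigma_j(y,y')$ resting coordinates. This is possible because
$$c_y\le N_{j-1}(y)\le U+h_y.\tag{5.3}$$
Just after the exchange, select the image of this set under $X$. By conservation, it has $N_j(y)$ coordinates at $y$. A minor of $C$ between sets with equal counts at every pixel is, up to sign, a product of Cauchy determinants, so it is nonzero. We have obtained a route.

For $A^x$, increase $W(x,j)$ by one for all $j>k=u^*_x-1$, and call the result $W'$. Every minimizer of $\mathcal R$ has $u_x>k$, and every other labeling has energy at least $\min\mathcal R+1$. The new minimum is therefore $\min\mathcal R+1$. Let $z',\sigma'$ be given by Lemma 5.1 for $W'$.

Up to the input of $D_k$, repeat the construction with the counts $z'_j(y)+h_y$. This is allowed since $W'=W$ on these levels. At the output of the modified $D_k$, replace the first resting coordinate of $x$ by $*$. The corresponding submatrix is a permutation matrix.

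From then on, keep $*$ selected and use the counts $z'_j(y)+h_y$, reduced by one at $y=x$. They obey the same conservation law. They are at least $c_y$, since $h_y=c_y+1$, and they are at most $W(y,j)+h_y$. So (5.3) holds, the selected coordinates are kept by each $D_j$, and the route continues to the end. □

The row $*$ of $P$ is zero. The matrix $P^x$ differs from $P$ only in this row, which becomes a multiple of the linear form
$$\omega_x(v):=\text{the first resting entry of }v_x^{\,u^*_x-1}.$$
Consequently,
$$\operatorname{rank}P^x>\operatorname{rank}P\quad\Longrightarrow\quad\omega_x\text{ does not vanish identically on }\ker P.\tag{5.4}$$

## 6. Random scalings generated from a short seed

Independent random entries in the $Z_\tau$ would turn routes into rank, but storing them would take about $KM$ words. We reuse the same weights at all positions of a given dyadic scale, as van Melkebeek and Prakriya [16] do for paths in layered graphs. We obtain the weights for the different scales from one hash function, in the manner of Nisan and Zuckerman [18].

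Let $p_0\ge T$ and $p\ge p_0^2$ be primes, and put $\mu=2+\lceil2K/\log_2p_0\rceil$. Choose independently and uniformly:

* a $K\times\mu$ Hankel matrix $H$ over $\mathbb F_{p_0}$, and a vector $\beta\in\mathbb F_{p_0}^K$;
* vectors $s_0,\dots,s_{L-1}\in\mathbb F_{p_0}^\mu$;
* scalars $t_0,\dots,t_{L-1}\in\mathbb F_p$.

Since $L\mu\le2K+3L$, this seed occupies $O(K+L)$ words. Regard $a^j=Hs_j+\beta$ as a vector in $\{0,\dots,p_0-1\}^K$. Let $2^{j(\tau)}$ be the largest power of two dividing $\tau$, and set
$$Z_\tau=\operatorname{diag}\big(t_j^{\,a^j_1},\dots,t_j^{\,a^j_K}\big),\qquad j=j(\tau),\tag{6.1}$$
with the convention $0^0=1$.

We use two classical results. The isolation lemma [17] says that, for independent uniform weights in $\{0,\dots,p_0-1\}$, a nonempty family of equally large subsets of a $K$-element set has a unique member of least weight with probability at least $1-K/p_0$. The Schwartz–Zippel lemma [8] says that a nonzero polynomial of degree $e$ over $\mathbb F_p$ vanishes at a uniform random point with probability at most $e/p$.

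**Lemma 6.1.** *Let $B_1,\dots,B_T$ be fixed $K\times K$ matrices over $\mathbb F_p$ having a route of size $f$. With probability at least $1-4KT/p_0$, the matrix $B=B_TZ_{T-1}\cdots Z_1B_1$ has rank at least $f$.*

*Proof.* Take $1\le\tau<T$ and two $f$-element sets joined by a route over $[\tau-2^{j(\tau)},\tau+2^{j(\tau)}]$. Form the family of all sets occurring at position $\tau$ in such routes. There are at most $T4^K$ families, and they do not depend on the seed.

Fix one family. Let $\varphi$ be the fraction of $s\in\mathbb F_{p_0}^\mu$ for which the weights $Hs+\beta$ fail to give a unique lightest member. For $s\ne s'$, the vector $H(s-s')$ is uniform, because it depends triangularly on $K$ of the entries defining $H$. Hence the vectors $Hs+\beta$ are uniform and pairwise independent.

It follows that $\varphi$ has mean at most $K/p_0$ and variance at most $Kp_0^{-1-\mu}$. By Chebyshev's inequality,
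$$\Pr(\varphi>2K/p_0)\le p_0^{1-\mu}\le4^{-K}/p_0.$$
Except with probability $T/p_0$, the pair $(H,\beta)$ therefore gives $\varphi\le2K/p_0$ for every family. Fix such a pair.

Let $I_0,I_T$ be the ends of a route. Reveal $s_{L-1},\dots,s_0$ in this order. When $s_j$ is revealed, consider each $\tau$ with $j(\tau)=j$. Let $I_\tau$ be the lightest member, for the weights $a^j$, of the family determined by $I_{\tau-2^j}$ and $I_{\tau+2^j}$. This family is nonempty and was determined before $s_j$ was revealed. All these choices are therefore unique, except with probability $2KT/p_0$. They form a route.

By the Cauchy–Binet formula, $\det B[I_T,I_0]$ is a sum over all routes $(I'_\tau)$ with these ends. Each route contributes a nonzero constant times the monomial
$$\prod_jt_j^{e_j},\qquad e_j=\sum_{\tau:\,j(\tau)=j}a^j(I'_\tau).$$
If $(I'_\tau)$ differs from $(I_\tau)$, let $j$ be the largest scale at which they differ. At that scale both routes choose from the same families, so $e_j$ is strictly larger for $(I'_\tau)$.

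The monomial of $(I_\tau)$ thus occurs exactly once, and the determinant is a nonzero polynomial in $t_0,\dots,t_{L-1}$. Its degree is at most $KTp_0$, so it vanishes with probability at most $KT/p_0$. The three failure probabilities add up to at most $4KT/p_0$. □

## 7. The sweeping method for multi-label problems with quantized data

It remains to find the rank of $P$ and a random null vector using only sweeps. The following is a form of the method of Wiedemann [23] and of Kaltofen and Saunders [12].

**Lemma 7.1.** *Let $P$ be a $K\times K$ matrix over $\mathbb F_p$ of rank $f$. Choose a diagonal matrix $G$, a Hankel matrix $Y$ and vectors $\xi,\eta$ independently and uniformly. Put $Q=GYP$, and let $g$ be the minimal polynomial of the sequence $\gamma_j=\xi^{\mathsf T}Q^j\eta$, $j\ge2$. Then $\deg g\le f$. With probability at least $1-6K^2/p$, we have $\deg g=f$, and $g(Q)$ maps $\mathbb F_p^K$ onto $\ker P$.*

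*Proof.* Let $\tilde g$ be the characteristic polynomial of $Q$ restricted to its image. It annihilates the sequence, so $g$ divides $\tilde g$ and $\deg g\le\operatorname{rank}Q\le f$.

Suppose that $\Gamma:=\det(\gamma_{i+j})_{i,j=1}^f$ is nonzero. Then the sequence satisfies no recurrence of order less than $f$. Hence $g=\tilde g$ has degree $f$, and $\ker Q=\ker P$. The matrix $(\gamma_{i+j})$ factors through $Q^2$, so $\operatorname{rank}Q^2=f$. Thus $\mathbb F_p^K=\ker Q\oplus\operatorname{im}Q$ and $g(0)\ne0$. The map $g(Q)$ is zero on the image and is multiplication by $g(0)$ on the kernel, as required.

As a polynomial in the random entries, $\Gamma$ has degree at most $2f^2+4f\le6K^2$. It suffices to show that it is nonzero at some point over an extension field.

Let $Y=(y_{a+b})$ have indeterminate entries. Let $i_1<\dots<i_f$ index independent columns of $P$, and put $I_j=\{i_1,\dots,i_j\}$. We claim that $\det(YP)[I_j,I_j]\ne0$.

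After column operations, the $j$ selected columns of $P$ have their last nonzero entries in distinct rows $e_1<\dots<e_j$. The variable of highest index in entry $(a,b)$ of the submatrix is then $y_{i_a+e_b}$. So $y_{i_j+e_j}$ occurs only in the last diagonal entry. Its cofactor has the same form, and the claim follows by induction.

Now give $G$ the entry $\epsilon^j$ in position $i_j$ and zeros elsewhere, where $\epsilon$ is a further indeterminate. The sum of the principal minors of $Q$ of size $j$ has order exactly $j(j+1)/2$ in $\epsilon$ for $j\le f$, and vanishes for $j>f$. By the Newton polygon, $Q$ has $f$ nonzero eigenvalues $\lambda_1,\dots,\lambda_f$, of distinct orders $1,\dots,f$.

Take for $\eta$ the sum of corresponding eigenvectors, and for $\xi$ a vector pairing to $1$ with each of them. Then $\gamma_j=\sum_a\lambda_a^j$, and
$$\Gamma=\prod_a\lambda_a^2\prod_{a<b}(\lambda_a-\lambda_b)^2\ne0.\qquad\square$$

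Fix primes with $16K^2T\le p_0\le32K^2T$ and $p_0^2\le p\le2p_0^2$. The *sweeping method* repeats the following round, with fresh random choices, until it stops.

1. Draw the seed of Section 6, which defines $P$. Draw $G,Y,\xi,\eta$ as in Lemma 7.1, and a uniform $\zeta\in\mathbb F_p^K$.
2. Compute $\gamma_2,\dots,\gamma_{2K+1}$, and obtain $g$ by the Berlekamp–Massey algorithm.
3. Compute $v=g(Q)\zeta$ by Horner's rule.
4. Sweep $v$ once, and put $\hat u_x=1+\max\{k<M:v^k_x\ne0\}$, with $\hat u_x=0$ if this set is empty.
5. If $\mathcal R(\hat u)+h=\deg g$, output $\hat u$ and stop.

**Theorem 7.2.** *Let the weights be positive integers, let $W$ take values in $\{0,\dots,U\}$, and let $K$ be given by (5.1). The sweeping method stops almost surely, and its output is always a global minimum of $\mathcal R$. It stores $O(K+\log M)$ words of $O(\log(KM))$ bits. In expectation it makes at most $6K+6$ passes through the labels and performs $\tilde O(K^2M)$ operations.*

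*Proof.* In every round, Lemmas 7.1 and 5.2 give
$$\deg g\le\operatorname{rank}P\le\min\mathcal R+h.$$
The test in Step 5 therefore certifies that $\hat u$ is a global minimum.

Apply Lemmas 5.3 and 6.1 to $A$ and to all the $A^x$, which are at most $n+1\le K$ sequences. Except with probability $4K^2T/p_0\le1/4$, we obtain $\operatorname{rank}P=F$ and $\operatorname{rank}P^x\ge F+1$ for all $x$ with $u^*_x\ge1$.

Except with further probability $6K^2/p$, Lemma 7.1 shows that $\deg g=F$ and that $v$ is uniform in $\ker P$. Lemma 5.2 then gives $\hat u\le u^*$. By (5.4), each $\omega_x(v)$ vanishes with probability $1/p$. If none vanishes, then $\hat u\ge u^*$, and the method stops.

A round thus fails with probability at most $1/4+7K^2/p<1/2$. It uses $2K+1$ sweeps in Step 2, at most $K$ in Step 3, and one pass in each of Steps 4 and 5. This gives the expected number of passes.

We store the seed, the polynomial $g$, and a bounded number of arrays of length $O(K)$. Each factor in (5.2) is generated when it is needed. The matrices $H$ and $Y$ and the blocks of $C$ are Hankel matrices, so they can be applied by fast polynomial multiplication, in $\tilde O(K)$ operations and space $O(K)$ [8]. The powers in (6.1) take $O(K\log p)$ operations. A sweep therefore costs $\tilde O(KM)$.

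The Berlekamp–Massey algorithm takes $O(K^2)$ operations and space $O(K)$. The two primes are found by random sampling and trial division in expected time $\tilde O(K^2M)$. All numbers involved are bounded by a fixed power of $KM$. □

On the grid, with $W\in\{0,1/q,\dots,U/q\}$, we multiply $\mathcal R$ by $q$. Then $c_x\le4q$ and $K\le n(U+8q+1)+1$, which proves (B). If $U,q$ are fixed and $n\le M\le2^n$, the total storage is $O(n\log M)$ bits. Up to a constant factor, this is the space needed to hold one labeling.

## 8. An example

We finish by showing that the local and global conclusions can be far apart, even for bounded integer data. Take the $N\times N$ grid with $N\ge2$, and let $1\le r<M$. Let $u^0$ be a checkerboard with values $0$ and $M$. Define
$$W(x,u^0_x)=0,\qquad W(x,M-u^0_x)=1,\qquad W(x,k)=4r+1\quad(0<k<M).$$
Then $u^0$ minimizes $W$ pixel by pixel, so it is the initialization used in the experiments of [2].

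If $0<\|u-u^0\|_\infty\le r$, each modified pixel pays $4r+1$ in the data term and saves at most $4r$ in total variation. Thus $u^0$ is the only minimum in this band. By the coarea formula, the proximal iteration of [2], confined to the band, leaves its subgraph fixed.

However, $\mathcal R(u^0)=2N(N-1)M\ge N^2M$, while one of the constant labelings $0$ and $M$ has energy at most $N^2/2$. The local minimum has at least $2M$ times the optimal energy. Both methods above return a global minimum, and for fixed $r$ the sweeping method does so with $O(N^2+\log M)$ words.
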